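# THE PRECISION NEEDED TO SOLVE RATIO GAMES AND QUADRATIC FRACTIONAL PROGRAMS

Claude

*Autonomous unpublished manuscript*

Chandrasekaran and Tamir solve ratio games by a binary search whose length is set by a separation bound for algebraic numbers. We find the exact exponents that govern this search. Fix $m,n\ge2$, put $r=\min(m,n)$, and consider $m\times n$ ratio games with integer data bounded by $h\to\infty$. These games have $\Theta(h^{r(r+1)})$ distinct values, and the closest two are $\Theta(h^{-2r^2})$ apart. We also find the exact exponents for the breakpoint nearest to the value and for the least positive probability in an extreme optimal strategy. For convex quadratic fractional programs on a polytope, with $n$ variables and input length $L\ge n$, their $O(n^5L)$ bisection steps can be reduced to $O(nL)$, and this order is needed to separate the optimal value from the breakpoints.

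*Key words:* Ratio Games, Algebraic Numbers, Separation Bounds, Matrix Pencils, Quadratic Fractional Programming.

## 1. Introduction

An irrational optimal value can be found exactly by approximating it until no other candidate remains. How good must the approximation be? Bounds from the theory of algebraic numbers give a sufficient accuracy, but they apply to all polynomials of a given degree and height. The polynomials of an optimization problem are determinants of matrices with much smaller entries, so the bounds might be far from the truth. We settle this question for ratio games of fixed dimensions, up to constant factors.

A ratio game is given by $m\times n$ matrices $A$ and $B$, with $B>0$. Its value is

$$v=\min_y\max_x\frac{x'Ay}{x'By},$$

where $x$ and $y$ range over probability vectors. Let $f(\lambda)$ be the value of the matrix game $A-\lambda B$. The function $f$ is continuous, strictly decreasing and piecewise rational. Its zero is $v$, and the ratio game has the same optimal strategies as $A-vB$ [6, 13]. We call a point where $f$ is not analytic a *breakpoint*.

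Chandrasekaran and Tamir [6] locate $v$ by testing the sign of $f$. They bisect until the bracket is shorter than a number $\Delta$ that separates all candidate values and breakpoints. A polynomial for $v$ is then read from the remaining piece of $f$.

Separation bounds were later obtained for general stochastic games [9, 12]. Asadi and Chatterjee [2] showed that every real algebraic number of degree $r$ is the value of an $r\times r$ game, so the degree bound of [6] is sharp. Our questions concern the size of the data. Integer polynomials with very close roots are well known [5], but their companion matrices have entries as large as their coefficients. The closest work we know is that of Abrams, Landau, Pommersheim and Srivastava [1], on integer matrices of order $r$ with entries bounded by $h$. They construct eigenvalue gaps $h^{-r^2/16+o(r^2)}$ and about $h^{r^2/4}$ distinct eigenvalues. Their exponents are optimal up to a constant factor.

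Fix $m,n\ge2$ and let $r=\min(m,n)$. We prove the following for the games with integer entries $|a_{ij}|\le h$ and $1\le b_{ij}\le h$, as $h\to\infty$.

(i) The least distance between two distinct values is $\Theta(h^{-2r^2})$.

(ii) The number of distinct values is $\Theta(h^{r(r+1)})$.

(iii) The least positive distance from the value of a game to one of its breakpoints is $\Theta(h^{-r(r+1)})$ if $m\ne n$, and $\Theta(h^{-r(r-1)})$ if $m=n$.

(iv) The least positive probability in an extreme optimal strategy is $\Theta(h^{-r(r-1)})$. This order is attained by a player's only optimal strategy.

By (i), a number $\Delta$ that separates all values cannot beat the classical bound by more than a constant factor. By (iii), the breakpoints are cleared much earlier, after about half as many steps when $r$ is large. By (ii), a deterministic procedure that sees the game only through tests of the form "$\lambda\ge v$?" needs $r(r+1)\log_2h-O(1)$ tests in the worst case, however it chooses them. For comparison with (iv), the corresponding probabilities in ordinary matrix games are $\Omega(h^{-(r-1)})$; see [8] for a study of that case.

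Section 2 contains the algebraic tools. Section 3 proves the bounds that hold for every game, and Sections 4 and 5 construct games that attain them. Section 6 treats the quadratic fractional programs of [6]. Section 7 includes a consequence for eigenvalue gaps.

Except in Section 6, implied constants depend on the dimensions, and we do not estimate them.

## 2. Results on integer polynomials and pencils

We write $X\ll Y$ for $X=O(Y)$ and $X\asymp Y$ for $X=\Theta(Y)$. A *pencil* is a matrix $A-\lambda B$. The *height* $H$ of a polynomial or pencil is the largest absolute value of a coefficient. We use the maximum norm, and $\mathbf 1$ is a vector of ones.

The first two lemmas are known. For parts (a) and (b) of Lemma 1 see [6, Section 2]. Part (c) is Mahler's bound [11], applied to the squarefree part.

**Lemma 1.** *The following hold for nonzero integer polynomials of bounded degree.*

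(a) $H(P_1)H(P_2)\ll H(P_1P_2)$.

(b) *If $\alpha\neq\beta$ are roots of $P_1$ and $P_2$, of degrees at most $p$ and $q$, then $|\alpha-\beta|\gg H(P_1)^{-q}H(P_2)^{-p}$.*

(c) *Distinct roots of a polynomial $P$ of degree at most $d$ are $\gg H(P)^{-(d-1)}$ apart.*

**Lemma 2** (Kleinbock and Margulis [10, Proposition 2.3], for the curve $(\xi,\dots,\xi^d)$). *For every $d\ge1$ and $\eta>0$ there is an $\varepsilon>0$ with the following property. For every $X\ge1$, the set of $\xi\in[0,1]$ for which some nonzero integer polynomial $P$ of degree at most $d$ satisfies*

$$H(P)<\varepsilon X,\qquad |P(\xi)|<\varepsilon X^{-d}$$

*has measure less than $\eta$.*

The next lemma is the source of the bounds in (iii) and (iv). Estimating a whole row of cofactors gives about half the exponent that the classical inequality gives for one cofactor.

**Lemma 3.** *Let $M(\lambda)=A-\lambda B$ be an $s\times s$ integer pencil of height at most $h$, with $\det M\not\equiv0$ and $\det M(v)=0$. Let $\ell$ be either a unit row vector or an integer row pencil of height at most $h$. Put $d=s-1$ in the first case and $d=s$ in the second. Let $Q=\ell\operatorname{adj}M$ and $\rho=\max(1,|v|)$. If $Q(v)\ne0$, then*

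$$\|Q(v)\|\gg\rho^d h^{-d^2}.$$

**Proof.** The entries $Q_j$ have degree at most $d$ and height $O(h^d)$. Let $g$ be the primitive minimal polynomial of $v$, with roots $v_1,\dots,v_D$. Then $D\le s$, and $H(g)\ll h^s$ by Lemma 1(a).

Each $Q(v_i)$ is a nonzero left null vector of $M(v_i)$. Choose $\lambda_0$ with $M(\lambda_0)$ invertible. Then $Q(v_i)$ is a left eigenvector of $BM(\lambda_0)^{-1}$, with eigenvalue $1/(v_i-\lambda_0)$. These eigenvalues are distinct, so the $D\times s$ matrix $X$ with rows $Q(v_i)$ has rank $D$.

For a set $J$ of $D$ indices, let $\Delta_J\in\mathbb Z$ be the determinant of the coefficient matrix of the $d+1$ polynomials

$$Q_j\quad(j\in J),\qquad \lambda^ig\quad(0\le i\le d-D).\tag{1}$$

It is an alternating form in the residues of the $Q_j$ modulo $g$. Hence $\Delta_J=\kappa\det X_J$, with $\kappa\neq0$ independent of $J$. Choose $J$ to maximize $|\Delta_J|$, and call the maximum $\Delta_*$. Then $\Delta_*\ge1$. Express $1$ and $\lambda^d$ in the basis (1) by Cramer's rule, and evaluate at $v$. This gives

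$$\rho^d\ll\|Q(v)\|\;h^{d(D-1)}H(g)^{d+1-D}/\Delta_*.\tag{2}$$

The lemma follows if $d=s$ or $D=s$.

Suppose that $d=s-1$ and $D<s$. We have $XM(\lambda)=\operatorname{diag}(v_i-\lambda)XB$, so $XB$ has rank $D$. Let $I$ index $D$ independent columns of $XB$. By the Cauchy–Binet formula, the integer polynomial $\sum_J\Delta_J\det M(\lambda)_{J,I}$ is a nonzero constant multiple of $g$. Thus $H(g)\ll\Delta_*h^D$. Use this for one factor $H(g)$ in (2), and $H(g)\ll h^s$ for the others. The exponent of $h$ becomes

$$(s-1)(D-1)+D+s(s-D-1)=(s-1)^2.\qquad\square$$

We next construct pencils that come very close to losing rank. Lemma 2 and the geometry of numbers are combined in a similar way in [4], to produce polynomials with close roots. Here we use two consecutive degrees, at heights chosen to make the transition matrices small.

Let $N_\delta(t)$ be the following $k\times(k+1)$ matrix, with rows and columns numbered from $0$:

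$$N_\delta(t)=\begin{pmatrix}-t&\delta&&&\\&-t&1&&\\&&\ddots&\ddots&\\&&&-t&1\end{pmatrix}.$$

**Lemma 4.** *Let $k\ge1$, $h\ge2$ and $\delta=h^{-k(k+1)}$. There is a set $\Xi\subset[0,1]$ of measure at least $1/2$ such that, for each $\xi\in\Xi$, some integer pencil has the form*

$$Z(\lambda)=h\,U\,N_\delta(\lambda-\xi)\,V^{-1}.\tag{3}$$

*Here $U$ and $V$ are real matrices with entries $O(1)$ and determinants $\pm1$. Moreover, a nonzero integer row pencil $\ell$ with $\det\binom Z\ell\equiv0$ has height $\gg h$.*

**Proof.** Consider the basis

$$X^{-d},\ X(\lambda-\xi),\ \dots,\ X(\lambda-\xi)^d$$

of the real polynomials of degree at most $d$. In these coordinates the integer polynomials form a lattice of determinant $1$. By Lemma 2, its nonzero vectors have length $\gg1$ for all $\xi$ outside a set of measure $1/4$. (This is trivial if $d=0$.) By Minkowski's second theorem, the lattice then has a basis of vectors of length $O(1)$.

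Let $E$ be the displayed basis for $(d,X)=(k,h^k)$, written as a column. Let $\tilde E$ be the one for $(d,X)=(k-1,h^{k+1})$. For $\xi$ in a set of measure at least $1/2$, we obtain lattice bases $F=VE$ and $G=U\tilde E$ with $U,V$ as stated. Define integer matrices $A_0,B_0$ by

$$\lambda G=A_0F,\qquad G=B_0F,$$

and put $Z=A_0-\lambda B_0$. Direct calculation gives

$$\tilde E=h\,[I\;0]\,E,\qquad(\lambda-\xi)\tilde E=h\,N_\delta(0)\,E.$$

Hence $B_0=hU[I\;0]V^{-1}$ and $A_0-\xi B_0=hUN_\delta(0)V^{-1}$. This proves (3).

The pencil $Z$ has rank $k$, and $ZF=0$. For $\ell=a-\lambda b$, the vanishing of the determinant therefore means that $aF=\lambda\,bF$. Then $bF$ is a nonzero integer polynomial of degree less than $k$. So $bF=zG$ for a nonzero integer row $z$, and $\|b\|=\|zB_0\|\gg h$. $\square$

The last lemma is a version, over the rationals, of the classical construction of determinantal representations of plane curves [3, 7].

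**Lemma 5.** *Let $E\in\mathbb Q[u,w]$ have degree $q\ge2$ and vanish on a branch $u=\varphi(w)$, where $\varphi\in\mathbb Q[[w-w_0]]$ and $w_0\in\mathbb Q$. Suppose that every nonzero polynomial of degree at most $q-2$ has order less than $q(q-1)/2$ along this branch. Then $E$ is the determinant of a $q\times q$ matrix whose entries are affine in $u,w$, with rational coefficients.*

**Proof.** Put $k=q-1$. Let $\mathfrak a$ be the ideal of rational polynomials of order at least $k(k+1)/2$ along the branch. By the hypothesis and a dimension count, the polynomials of degree less than $k$ form a complement to $\mathfrak a$. Hence $\mathfrak a$ contains polynomials

$$F_i=u^iw^{k-i}+\text{terms of lower degree},\qquad0\le i\le k.$$

Every element of $\mathfrak a$ of degree at most $k$ is a combination of the $F_i$ with constant coefficients. After cancelling its leading form, we see that $E=\sum\ell_iF_i$ with affine $\ell_i$.

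Each $uF_i-wF_{i+1}$ lies in $\mathfrak a$ and has degree at most $k$. This gives a $k\times(k+1)$ affine matrix $W$ with $WF=0$, whose linear part has $u$ on the diagonal and $-w$ above it. The signed maximal minors of $W$ also form a null vector, with the same leading forms as $F$. Both vectors have coprime entries, since $u^k$ and $w^k$ are coprime. They are therefore equal. Appending the row $(\ell_i)$ to $W$ gives the required matrix. $\square$

## 3. Bounds for all ratio games

Let $M(\lambda)$ be a square submatrix of $A-\lambda B$, and put $\omega=\mathbf 1'(\operatorname{adj}M)\mathbf 1$. Where $\omega\ne0$, define

$$x'=\frac{\mathbf 1'\operatorname{adj}M}{\omega},\qquad y=\frac{(\operatorname{adj}M)\mathbf 1}{\omega},\qquad\phi=\frac{\det M}{\omega}.\tag{4}$$

Then $(x,\phi)$ is the unique solution of $x'M=\phi\mathbf 1'$, $x'\mathbf 1=1$, and similarly for $(y,\phi)$. Call $M$ a *kernel* at $\lambda$ if $\omega\neq0$ and $x,y$, padded with zeros, are optimal strategies for $A-\lambda B$. In that case $f(\lambda)=\phi(\lambda)$. Shapley and Snow [14] proved that every pair of extreme optimal strategies comes from a kernel.

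For a kernel at $v$ we have $\det M(v)=0$. The adjugate then has rank one, and

$$\operatorname{adj}M(v)=\omega(v)\,yx'.\tag{5}$$

The derivative of $\det M$ at $v$ is $-\omega(v)\,x'By\ne0$. Thus $\det M$ is not the zero polynomial.

**Theorem 1.** *Consider the $m\times n$ ratio games with integer data bounded by $h$, where $r=\min(m,n)\ge2$. Put $k=r$ if $m\ne n$, and $k=r-1$ if $m=n$.*

(a) *There are $O(h^{r(r+1)})$ values, and distinct values are $\gg h^{-2r^2}$ apart.*

(b) *The positive entries of extreme optimal strategies are $\gg h^{-r(r-1)}$.*

(c) *Every breakpoint $w\ne v$ of a game with value $v$ satisfies $|w-v|\gg h^{-k(k+1)}$.*

**Proof.** (a) Each value is a root of a nonzero integer polynomial of degree at most $r$ and height $O(h^r)$. Count these polynomials, and apply Lemma 1(b).

(b) Take a corresponding kernel, of order $s\le r$, and let $\rho=\max(1,|v|)$. If $y_i>0$, then (5) and Lemma 3 give $|\omega(v)|\,y_i\gg\rho^{s-1}h^{-(s-1)^2}$. Since $|\omega(v)|\ll(\rho h)^{s-1}$, we get $y_i\gg h^{-s(s-1)}$. Transposition gives the same bound for $x$.

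(c) There are finitely many submatrices, and being a kernel is a condition on the signs of finitely many polynomials. So some $M$, of order $s$, is a kernel throughout an interval $(v,v+\eta)$. The polynomials in question are of two kinds:

- $\omega$ and the numerators of $x$ and $y$ in (4). For these put $d=s-1$.
- The slack numerators $\det M-\ell(\operatorname{adj}M)\mathbf 1$, where $\ell$ is a row outside $M$ restricted to the columns of $M$, and their analogues for columns. For these put $d=s$.

Each has degree at most $d$ and height $O(h^d)$. In all cases $d\le k$, since the second kind does not occur when $s=m=n$. Let $P$ be one of them, not identically zero. We claim that its roots other than $v$ are $\gg h^{-d(d+1)}$ away from $v$.

If $P(v)=0$, this follows from Lemma 1(c). Suppose that $P(v)\ne0$. The ratio $P/\omega$ stays bounded as $\lambda\downarrow v$, so $\omega(v)\ne0$. By continuity $M$ is a kernel at $v$, and (5) holds.

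Since $x\ge0$, the entries of any row $\ell(v)\operatorname{adj}M(v)$ have a common sign, so their sum involves no cancellation. The same is true for columns. Lemma 3 therefore gives $|P(v)|\gg\rho^dh^{-d^2}$. (For $P=\omega$, use any $i$ with $y_i>0$.) On $[v-1,v+1]$ we have $|P'|\ll\rho^dh^d$, and the claim follows.

Hence $M$ remains a kernel, and $f$ is analytic, on an interval of length $\gg h^{-k(k+1)}$ to the right of $v$. The left side is treated in the same way. $\square$

Three simple operations will be used with the constructions below.

- Games with entries $O(h)$ suffice, because $h$ may be divided by a constant.
- A game can be enlarged without changing $f$ or the optimal strategies. Copy a row and lower its entries in $A$ by $1$, or copy a column and raise them by $1$.
- Replacing $(A,B)$ by $(-A',B')$ exchanges the dimensions and replaces $f(\lambda)$ by $-f(-\lambda)$.

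With these operations, statements (i)–(iv) follow from Theorems 1–4.

## 4. Ratio games with close values

**Theorem 2.** *Fix $1\le p\le q$ with $q\ge2$. For all large $h$ there are a $p\times p$ and a $q\times q$ ratio game, with integer entries $O(h)$, whose values differ by $\Theta(h^{-2pq})$.*

**Proof.** Consider the polynomials

$$E_c(u,w)=u-w^p+cu^q.$$

We have $E_0=\det(\operatorname{diag}(u,1,\dots,1)-w\Pi)$, where $\Pi$ is the cyclic permutation matrix of order $p$. We first find a rational $c\ne0$ for which Lemma 5 applies to $E_c$.

For $c\ne0$, the polynomial $E_c$ has degree $q$. It is irreducible over $\mathbb C$, by Eisenstein's criterion at the prime $u$. Away from $u=0$, the curves $E_c=0$ are the level curves of

$$\gamma(u,w)=(w^p-u)/u^q.$$

Differentiation with respect to $w$ along these curves is the operator $\partial_w-(\gamma_w/\gamma_u)\partial_u$. Let $\mathcal W$ be the Wronskian, for this operator, of the $q(q-1)/2$ monomials of degree at most $q-2$. It is a rational function of $u$ and $w$.

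Take an arc of $E_1=0$ near the origin on which $u\neq0$ and $\gamma_u\ne0$. On this arc the monomials are linearly independent analytic functions of $w$, because $E_1$ is irreducible of degree $q$. Hence $\mathcal W\not\equiv0$.

Choose a rational point at which $u$, $\gamma$, $\gamma_u$ and $\mathcal W$ are all nonzero, and let $c$ be the value of $\gamma$ there. The branch of $E_c=0$ through this point has rational Taylor coefficients. The condition $\mathcal W\neq0$ is exactly the hypothesis of Lemma 5. So $E_c$ is a determinant of order $q$ with rational affine entries.

In the matrices for $E_0$ and $E_c$, substitute

$$u=\lambda-\varepsilon,\qquad w=\varepsilon\lambda,\qquad\varepsilon=1/h.$$

Each matrix becomes a pencil $A(\varepsilon)-\lambda B(\varepsilon)$ whose coefficients are affine in $\varepsilon$. At $\varepsilon=0$ the determinants are $\lambda$ and $\lambda+c\lambda^q$. Both have a simple root at $0$, with derivative $1$. Let $\alpha(\varepsilon)$ and $\beta(\varepsilon)$ be the continuations of these roots.

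The equation for $\alpha$ is $\alpha-\varepsilon=(\varepsilon\alpha)^p$, so $\alpha-\varepsilon\sim\varepsilon^{2p}$. At $\lambda=\alpha$ the second determinant equals $c(\alpha-\varepsilon)^q$. Therefore

$$\alpha-\beta\sim c\,\varepsilon^{2pq}.$$

It remains to turn each pencil into a game. Since the root is simple, $A(0)$ has rational left and right null vectors $x,y$ with $x'B(0)y>0$. Choose an invertible rational matrix $S$ whose rows are close to $x'$ and have mean $x'$. Choose $T$ likewise, with columns close to $y$ and of mean $y$. Then $SB(0)T>0$, and $\mathbf 1$ is a left and right null vector of $SA(0)T$.

For small $\varepsilon$, the matrix $SB(\varepsilon)T$ is still positive, and the transformed pencil has positive left and right null vectors at the continued root. That root is thus the value of the game $(SA(\varepsilon)T,\,SB(\varepsilon)T)$. Multiplying both matrices by $h$ and by a fixed common denominator makes the entries integers of size $O(h)$. $\square$

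For $p=q=2$ the games can be written down. Take $c=0$ and $c=1$ in

$$A=\begin{pmatrix}4+c-h&4-c+h\\4-c+h&4+c-h\end{pmatrix},\qquad B=\begin{pmatrix}(4+c)h+4&(4-c)h\\(4-c)h&(4+c)h-4\end{pmatrix}.$$

For large $h$, the value is the root near $1/h$ of $(h\lambda-1)(h+c(h\lambda-1))=\lambda^2$. The two values differ by $(1+o(1))h^{-8}$.

## 5. Breakpoints, small probabilities and the number of values

**Theorem 3.** *Fix $k\ge1$ and put $\delta=h^{-k(k+1)}$. For all large $h$ there are ratio games of sizes $k\times(k+1)$ and $(k+1)\times(k+1)$, with integer entries $O(h)$, each with a breakpoint at distance $\Theta(\delta)$ from its value. In the square game the row player has a unique optimal strategy, and one of its entries is $\Theta(\delta)$.*

**Proof.** We describe two fixed real games, study their perturbations, and then find integer games among these.

*The models.* Let $R^\circ$ be an invertible $k\times k$ matrix whose column $0$ is $\mathbf 1$ and whose other columns have sum zero. Let $c=(1,\dots,1,2)'\in\mathbb R^{k+1}$. Put

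$$Y_0=\tfrac1k(1,\dots,1,0)'\quad\text{(rectangular case)},\qquad Y_0=\tfrac1{k+2}\mathbf 1\quad\text{(square case)}.$$

Let $Y_1,\dots,Y_k$ be a basis of $c^\perp$ in which the last entry of $Y_1$ is positive. Set $C^\circ=(Y_0,\dots,Y_k)^{-1}$. Row $0$ of $C^\circ$ is $c'$. By scaling up $Y_1,\dots,Y_k$, we make the other rows so small that $R^\circ[I\;0]C^\circ>0$.

The rectangular model is the pencil $R^\circ N_0(t)C^\circ$. The square model has the additional last row

$$\mu^\circ(t)=(-t,-1,0,\dots,0)\,C^\circ.$$

In both, the coefficient of $-t$ is a positive matrix. Let $M$ consist of the first $k$ columns in the rectangular case, and of the whole matrix in the square case.

The right null space of $M(0)$ is spanned by the positive vector formed by the nonzero entries of $Y_0$. The left null space is spanned by the uniform distribution on the first $k$ rows. Thus $\omega(0)\ne0$, and (4) defines analytic functions $x(t),y(t),\phi(t)$ near $0$. They satisfy $y(0)>0$, $\phi(0)=0$ and $\phi'(0)<0$.

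In the rectangular case, let $\sigma(t)$ be the payoff of $x(t)$ against the last column, minus $\phi(t)$. In the square case, let $\sigma(t)$ be the last entry of $x(t)$. We claim that

$$\sigma(0)=0,\qquad\sigma'(0)\ne0.\tag{6}$$

In the rectangular case the uniform strategy has payoff vector $-tc'$. Hence $\phi=-t$ and $\sigma=-t$.

In the square case put $z(t)=(0,1,t,\dots,t^{k-1})'$. With $e_0$ denoting the first unit vector,

$$N_\delta(t)z(t)=\delta e_0.\tag{7}$$

Multiplying $x'M=\phi\mathbf 1'$ by $(C^\circ)^{-1}z(t)$ gives $-\sigma(t)=\phi(t)\,\mathbf 1'(C^\circ)^{-1}z(t)$. At $t=0$ the last factor is $\mathbf 1'Y_1$. Since $c'Y_1=0$, this is minus the last entry of $Y_1$, and (6) follows.

*Perturbations.* Replace $R^\circ N_0(t)C^\circ$ by $RN_\delta(t)C$, and $\mu^\circ$ by a row pencil $\mu$. Let $(R,C,\mu,\delta)$ lie in a sufficiently small fixed neighborhood of $(R^\circ,C^\circ,\mu^\circ,0)$, with $\delta>0$. The coefficient of $-t$ stays positive. On a fixed small interval around $t=0$, the following hold uniformly:

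- $y(t)$ and the first $k$ entries of $x(t)$ are positive;
- $|\sigma'(t)|\asymp1$;
- $\phi$ and $\sigma$ have unique zeros, $t_v$ and $t_w$, both in the interior.

On this interval, the perturbed matrix game has value $\phi(t)$ if and only if $\sigma(t)\ge0$. Indeed, if $\sigma(t)\ge0$, then $x(t)$ and $y(t)$ are optimal. Conversely, suppose that the value is $\phi(t)$. Since $M$ includes every row, $y(t)$ is optimal. It is positive on the columns of $M$, so every optimal row strategy equalizes these columns and must equal $x(t)$. Hence $\sigma(t)\ge0$.

The value thus agrees with the analytic function $\phi$ on only one side of $t_w$. So $t_w$ is a breakpoint.

Let $\tilde x$ consist of the first $k$ entries of $x(t_v)$, and put $a=\tilde x'Re_0$ and $u=C^{-1}z(t_v)$. Then $a$ is close to $1$, and $u$ is close to $Y_1$. Multiply the payoff vector of $x(t_v)$ by $u$, and use (7). We obtain

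$$a\delta=\sigma(t_v)\,u_{\rm last}\quad\text{(rectangular)},\qquad a\delta=-\sigma(t_v)\,\mu(t_v)u\quad\text{(square)}.$$

Here $u_{\rm last}$ is close to a positive constant, and $\mu(t_v)u$ is close to $-1$. So $\sigma(t_v)$ is positive and $\asymp\delta$. It follows that $t_v$ is the value of the ratio game, that $x(t_v)$ is its only optimal row strategy, and that $|t_v-t_w|\asymp\delta$.

In the square case, multiplying by $C^{-1}e_0$ instead gives $at_v=\sigma(t_v)\,\mu(t_v)C^{-1}e_0$. Hence

$$|t_v|\ll\delta.\tag{8}$$

*Integer games.* Take $\xi\in\Xi$ and $Z,U,V$ from Lemma 4, and put $t=\lambda-\xi$. For a large constant $K$, obtain integer matrices $S$ and $T$ by rounding the entries of $KR^\circ U^{-1}$ and $KVC^\circ$. Then

$$SZ(\lambda)T=K^2h\,R\,N_\delta(t)\,C,\qquad R=SU/K,\quad C=V^{-1}T/K.$$

The matrices $R$ and $C$ are within $O(1/K)$ of $R^\circ$ and $C^\circ$, uniformly in $h$ and $\xi$. Fix $K$ so that they lie in the required neighborhood. For large $h$, the pencil $SZT$ is then the rectangular game.

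For the square game append a row $\ell(\lambda)T$. Here $\ell$ is any integer row pencil for which $\mu=\ell T/(K^2h)$ lies in the required neighborhood of $\mu^\circ$. For large $h$ there are $\asymp h^{2k+2}$ such rows, all of height $O(h)$. $\square$

The freedom in $\xi$ and $\ell$ is enough to produce the largest possible number of values, up to a constant factor.

**Theorem 4.** *Fix $r\ge2$. For all large $h$, the $r\times r$ ratio games with integer data bounded by $h$ have $\gg h^{r(r+1)}$ distinct values.*

**Proof.** Use the square games above, with $k=r-1$. For a fixed $\xi$ there are $\asymp h^{2r}$ rows $\ell$, of height $O(h)$. By the last part of Lemma 4, two rows that give the same determinant are $\gg h$ apart. So each determinant arises $O(1)$ times, and we obtain $\gg h^{2r}$ distinct polynomials. By (8), each has a root within $O(\delta)$ of $\xi$ that is the value of its game.

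Since $\Xi$ has measure at least $1/2$, it contains $\gg1/\delta=h^{r(r-1)}$ points for which these neighborhoods are disjoint. A polynomial can arise from at most $r$ of these points. Altogether we obtain $\gg h^{r(r+1)}$ integer polynomials of degree at most $r$ and height at most $H_0$, where $H_0\asymp h^r$. This is a positive proportion of all such polynomials.

Only $O(H_0^r\log H_0)$ of them have degree less than $r$ or are reducible over $\mathbb Q$. To see this, use Lemma 1(a) and group the heights of the factors dyadically. The number whose coefficients have a common divisor greater than $b$ is $O(H_0^{r+1}/b^r)$.

For a large constant $b$, discarding both classes leaves $\gg h^{r(r+1)}$ polynomials. At most $2b$ of these share a root. $\square$

## 6. Quadratic fractional programming

In this section all constants are absolute. Consider minimizing $N(x)/D(x)$ over a polytope $S\subset\mathbb R^n_+$. Here $N$ is a convex quadratic, nonnegative on $S$, and $D$ is a concave quadratic, positive on $S$. The data are integers, and $L\ge n$ is their length as defined in [6]. The optimal value $\lambda^*$ is the zero of

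$$f(\lambda)=\min_{x\in S}\,(N(x)-\lambda D(x)),\qquad\lambda\ge0.$$

The search in [6] takes $O(n^5L)$ steps. A small change in its analysis gives $O(nL)$. As shown there, the components of a basic solution of the optimality conditions are ratios of integer polynomials of degree at most $n$ and height $2^{O(L)}$. The breakpoints are roots of such polynomials.

By Cramer's rule, these components have a common denominator. Each piece of $f$ therefore has a numerator of degree at most $2n+1$ and height $2^{O(L)}$. By [6, Theorem 2], distinct roots of integer polynomials of degree at most $d$ and height at most $H$ are at least $(2(d+1)\mathrm e^dH)^{-2d}$ apart. Here this bound is $2^{-O(nL)}$, while $\lambda^*\le2^{O(L)}$. So $O(nL)$ steps suffice.

The matching example uses the familiar decay of solutions of tridiagonal systems, as in [15].

**Theorem 5.** *For all integers $\tau\ge n\ge5$ there is such a program, with $n$ variables and $L=\Theta(\tau)$, for which $f$ has a breakpoint on each side of $\lambda^*$ within distance $2^{-(n-2)\tau}$. Hence bisection from an interval of length at least $1$ needs $\Omega(nL)$ steps to obtain a bracket with no breakpoint other than $\lambda^*$.*

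**Proof.** Put $d=n-2$ and $\varepsilon=2^{-\tau}$. In the variables $z,x_0,\dots,x_d$, let

$$N=z^2+(1-x_0)^2+\sum_{j=1}^dx_j^2,\qquad D=4x_0-2-\sum_{j=1}^d(x_{j-1}-x_j)^2.$$

Define $S$ by $2^\tau z=x_0$, by $x_0\ge x_1\ge\dots\ge x_d\ge0$, and by

$$8\,|1-x_0|\le x_d.\tag{9}$$

Then $L=\Theta(\tau)$, the set $S$ is bounded, and $x_0>0$ on $S$.

Write $x_j=x_0y_j$, so that $1=y_0\ge\dots\ge y_d\ge0$. On this set $\bar D(y)=2-\sum(y_{j-1}-y_j)^2$ lies in $[1,2]$. Hence $D=x_0^2\bar D-2(1-x_0)^2$ is positive on $S$. Also,

$$N-\lambda D=x_0^2\Big(\varepsilon^2+\sum_{j=1}^dy_j^2-\lambda\bar D(y)\Big)+(1+2\lambda)(1-x_0)^2.$$

For $\lambda>0$, the expression in large parentheses is strictly convex in $y_1,\dots,y_d$. Its unconstrained minimizer satisfies

$$\lambda(y_{j-1}-y_j)=y_j+\dots+y_d,\qquad1\le j\le d.$$

Each $y_j$, including $y_0=1$, is therefore a positive multiple of $y_d$. So the $y_j$ are positive and decreasing, and $y_j\le\lambda y_{j-1}$. In particular $0<y_d\le\min(1,\lambda^d)$.

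Let $g(\lambda)$ be the minimum value. It is analytic for $\lambda>0$, its slope is at most $-1$, and $\varepsilon^2-2\lambda\le g(\lambda)\le\varepsilon^2-\lambda$. Its zero $\lambda_0$ thus lies in $[\varepsilon^2/2,\varepsilon^2]$.

Relax (9) to $x_0>0$. The minimizer of $N-\lambda D$ is then unique, with $x_0=(1+2\lambda)/(1+2\lambda+g)$. The relaxed minimum is

$$\tilde f(\lambda)=\frac{(1+2\lambda)\,g(\lambda)}{1+2\lambda+g(\lambda)},$$

which is analytic for $\lambda>0$. We have $f(\lambda)=\tilde f(\lambda)$ exactly when this minimizer satisfies (9), that is, when

$$8\,|g(\lambda)|\le(1+2\lambda)\,y_d(\lambda).\tag{10}$$

This holds near $\lambda_0$, so $\lambda^*=\lambda_0$. On the other hand, (10) implies

$$8\,|\lambda-\lambda^*|\le(1+2\lambda)\min(1,\lambda^d)\le3\lambda.$$

The outer inequality gives $\lambda\le\frac85\lambda^*<\varepsilon$, and the first then gives $|\lambda-\lambda^*|<\varepsilon^d$. So $f$ agrees with $\tilde f$ near $\lambda^*$, but not at either of the positive numbers $\lambda^*\pm\varepsilon^d$. By the identity theorem, $f$ has a breakpoint on each side of $\lambda^*$ within distance $\varepsilon^d$. $\square$

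## 7. Final remarks

(1) Section 4 also applies to ordinary eigenvalues. Take $p=q\ge2$ and two distinct nonzero values $c_1,c_2$ to which Lemma 5 applies. These exist because the admissible rational points are dense. In each determinantal representation the matrix multiplying $u$ has determinant $c_i$, so it is invertible. At $w=1/h$, the small roots $u_i$ of $E_{c_i}$ differ by $\Theta(h^{-q^2})$. For a fixed integer $K$, each $Khu_i$ is an eigenvalue of an integer matrix of order $q$ with entries $O(h)$.

The resulting gap $\Theta(h^{1-q^2})$ is best possible for two such matrices. Indeed, the difference is a nonzero algebraic integer of degree at most $q^2$ whose conjugates are $O(h)$. The direct sum has order $\nu=2q$ and a gap $\Theta(h^{1-\nu^2/4})$. For fixed even order and large $h$, this improves the exponent $\nu^2/16$ of [1]. The matrices of [1] have other advantages: they exist for every $h\ge2$, they are nonnegative, and their close eigenvalues are conjugate.

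(2) Theorem 4 is a quantitative companion to [2]. A positive proportion of the real algebraic numbers of degree $r$ and height at most $H$ are values of $r\times r$ games with entries $O(H^{1/r})$. By Theorem 1(a), entries of smaller order cannot achieve this.

(3) We have not determined how close a value can be to one of its own conjugates. Lemma 1(c) gives the lower bound $\Omega(h^{-r(r-1)})$. For quadratic fractional programs, Section 6 gives the order of the number of bisection steps but not its leading constant.

## References

[1] A. Abrams, Z. Landau, J. Pommersheim and N. Srivastava, "On eigenvalue gaps of integer matrices", arXiv:2212.07032 (2022).

[2] A. Asadi and K. Chatterjee, "Values of absorbing recursive games express all real algebraic numbers", arXiv:2609.11583 (2026).

[3] A. Beauville, "Determinantal hypersurfaces", *Michigan Mathematical Journal* 48 (2000) 39–64.

[4] V. Beresnevich, V. Bernik and F. Götze, "The distribution of close conjugate algebraic numbers", *Compositio Mathematica* 146 (2010) 1165–1179.

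[5] Y. Bugeaud and M. Mignotte, "On the distance between roots of integer polynomials", *Proceedings of the Edinburgh Mathematical Society* 47 (2004) 553–556.

[6] R. Chandrasekaran and A. Tamir, "Optimization problems with algebraic solutions: quadratic fractional programs and ratio games", *Mathematical Programming* 30 (1984) 326–339.

[7] A.C. Dixon, "Note on the reduction of a ternary quantic to a symmetrical determinant", *Proceedings of the Cambridge Philosophical Society* 11 (1902) 350–351.

[8] K.A. Hansen, R. Ibsen-Jensen, V.V. Podolskii and E. Tsigaridas, "Patience of matrix games", *Discrete Applied Mathematics* 161 (2013) 2440–2459.

[9] K.A. Hansen, M. Koucký, N. Lauritzen, P.B. Miltersen and E.P. Tsigaridas, "Exact algorithms for solving stochastic games", in: *Proceedings of the 43rd ACM Symposium on Theory of Computing* (2011) 205–214; arXiv:1202.3898.

[10] D.Y. Kleinbock and G.A. Margulis, "Flows on homogeneous spaces and Diophantine approximation on manifolds", *Annals of Mathematics* 148 (1998) 339–360.

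[11] K. Mahler, "An inequality for the discriminant of a polynomial", *Michigan Mathematical Journal* 11 (1964) 257–262.

[12] M. Oliu-Barton, "New algorithms for solving zero-sum stochastic games", *Mathematics of Operations Research* 46 (2021) 255–267.

[13] R.G. Schroeder, "Linear programming solutions to ratio games", *Operations Research* 18 (1970) 300–305.

[14] L.S. Shapley and R.N. Snow, "Basic solutions of discrete games", in: H.W. Kuhn and A.W. Tucker, eds., *Contributions to the theory of games I* (Princeton University Press, Princeton, 1950) 27–35.

[15] J.H. Wilkinson, *The algebraic eigenvalue problem* (Oxford University Press, Oxford, 1965).
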